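# Exact Gradient Descent in a Shared Latent Space: the Worst-Case Dimension is $N^{2/5}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of neural network weights often work in the latent space of an autoencoder, where training runs need no longer follow a gradient. Saragih, Cao and Balaji proposed building an autoencoder that keeps this structure. We determine how much such an autoencoder can compress when it is shared between tasks. Given $N$ recorded gradient steps on smooth losses, we ask for an encoder of bounded distortion under which every step is exactly a gradient step on a latent potential for its task, with at most a constant-factor loss in smoothness. A linear encoder with $O(N^{2/5}\log N)$ coordinates always exists, whatever the number of parameters and tasks. Conversely, we construct two convex losses and at most $N$ steps, with a small step size, for which every such encoder, linear or not, needs $\Omega((N/\log N)^{2/5})$ coordinates. The checkpoints of this example embed in $\mathbb R^4$ with distortion below 2. The lower bound survives a relative error $N^{-C}$ in the latent gradients, for an absolute constant $C$, whereas constant relative error permits $O(\log N)$ coordinates.

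## 1 Introduction

Weight spaces are large, so weight generators are commonly trained on compressed checkpoints (Wang et al., 2024; Soro et al., 2025). Checkpoints also carry a useful prior, since they were produced by gradient descent. Saragih et al. (2025) exploit this prior by fitting a potential to training runs with JKOnet\* (Terpin et al., 2024). In their retrieval experiment, where one model serves four datasets, this works on raw weights and fails on encoded weights. They suggest constructing an autoencoder that preserves the gradient structure, preferably one whose latent gradients can be deduced from the original steps (their Table 2 and App. F.3).

How small can its latent space be? There are two reasons for optimism. The Johnson–Lindenstrauss lemma preserves the geometry of $N$ checkpoints in $O(\log N)$ dimensions, and checkpoints are believed to lie on a low-dimensional set. We show that for a shared encoder neither reason suffices, and we find the correct exponent.

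Our contributions are: **(1)** a linear encoder of dimension $O(N^{2/5}\log N)$ that preserves $N$ recorded steps exactly, for any number of smooth losses, and whose latent gradients are the encoded original gradients; **(2)** a lower bound that matches up to logarithms and holds for nonlinear encoders on two convex tasks; **(3)** the worst-case trade-off at distortion 2, where letting the smoothness constant grow by a factor $2\le K\le N$ changes the dimension to $(N/K)^{2/5}$, up to logarithms; and **(4)** bounds for inexact matching. These results concern the recorded steps, and we make no claim about unseen runs. The hard example uses a small step size and runs that switch between the two tasks. For a single task, our lower bound covers only linear encoders.

## 2 Background & Related Work

**Learning potentials from checkpoints.** On pairs $(z,z^+)$ of consecutive checkpoints, Saragih et al. (2025) minimize the sum of $\|\nabla V(z)+(z^+-z)/\eta\|^2$. The Lipschitz constant of $\nabla V$ matters as well as this loss. It enters exponentially in the Wasserstein bound of Neklyudov et al. (2023) on which their analysis rests.

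**Smooth interpolation.** A function is *$M$-smooth* if its gradient is $M$-Lipschitz. We use the following criterion (see also Herbert-Voss et al., 2014, Sec. 2).

> **Proposition 1** (Wells, 1973; Le Gruyer, 2009). Let $M>0$ and let $(z_i,h_i,f_i)$ be a finite family. There is an $M$-smooth $V:\mathbb R^m\to\mathbb R$ with $V(z_i)=f_i$ and $\nabla V(z_i)=h_i$ if and only if, for all $i,j$,
> $$f_j-f_i-\tfrac12\langle h_i+h_j,z_j-z_i\rangle\le \tfrac M4\|z_j-z_i\|^2-\tfrac1{4M}\|h_j-h_i\|^2.\tag{1}$$

Subtracting $\|z\|^2/4$ and taking $M=1/2$ gives the convex form (Taylor et al., 2017). A convex 1-smooth interpolant exists if and only if, for all $i,j$,
$$f_j-f_i-\langle h_i,z_j-z_i\rangle\ge\tfrac12\|h_j-h_i\|^2.\tag{2}$$

**Dimension reduction.** Apply the lemma of Johnson and Lindenstrauss (1984) to the checkpoints and gradients, and then apply Kirszbraun's extension theorem. This gives Lipschitz latent vector fields that reproduce every recorded step in $O(\log N)$ dimensions, but these fields need not be gradients. Projecting onto the affine span of the checkpoints does give gradients, in up to $2N-1$ dimensions. We know of no earlier sublinear upper bound or polynomial lower bound for the problem below. App. B discusses further work and the origins of our techniques.

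## 3 Encoding Weight Trajectories

This section states the results, and App. A proves them. Throughout, $N\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

**Records and encoders.** Each task $a$ has a $\beta$-smooth loss $\mathcal L_a:\mathbb R^p\to\mathbb R$, where $\beta>0$. A *record* is a list of at most $N$ steps
$$x\mapsto x^+=x-\eta\nabla\mathcal L_a(x),$$
each labeled by its task and its step size $\eta>0$. The points $x$ and $x^+$ are its *checkpoints*. A map $E$ from the checkpoints to $\mathbb R^m$ is a **$(K,D)$-encoder** if the following hold.

1. For all checkpoints, $\|x-y\|\le\|E(x)-E(y)\|\le D\|x-y\|$.
2. There are $K\beta$-smooth potentials $V_a:\mathbb R^m\to\mathbb R$ such that $E(x^+)=E(x)-\eta\nabla V_a(E(x))$ for every recorded step.

By Kirszbraun's theorem, the first condition provides a 1-Lipschitz decoder that is exact on the checkpoints. Its normalization is harmless, because replacing $E$ by $sE$ and $V_a$ by $s^2V_a(\cdot/s)$ preserves the second condition. That condition says that the latent JKOnet\* loss vanishes. The potentials need not reproduce the loss values or be convex.

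### 3.1 Exact matching

> **Theorem 1.** Let $N^{-1/5}\le\kappa\le N$. Every record has a linear $\big(1+\kappa,\ 1+(\kappa/N)^{1/5}\big)$-encoder $A$ of dimension
> $$m\le C\,(N/\kappa)^{2/5}\log N.$$
> At every recorded step, $\nabla V_a(Ax)=A\nabla\mathcal L_a(x)$. If the losses are $\lambda$-strongly convex with $0\le\lambda<\beta$, we can also arrange that each $V_a-\frac{\lambda-\kappa\beta}{2}\|\cdot\|^2$ is convex.

Thus for small $\kappa$ the encoder nearly preserves distances, smoothness and strong convexity together. Nonlinear encoders cannot improve the exponent.

> **Theorem 2.** Let $K,D\ge1$. There is a record of at most $N$ steps on two convex 1-smooth losses, one of them linear, with a common step size depending on $N,K,D$, for which every $(K,D)$-encoder has dimension
> $$m\ge c\left(\frac{N}{KD^2\log N}\right)^{2/5}.$$
> The checkpoints of this record embed in $\mathbb R^4$ with distortion below 2.
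>
> For *linear* encoders, one convex loss and any prescribed step size suffice to force $m\ge c\,(N/(KD^2))^{2/5}$.

For fixed $K,D>1$, the worst-case dimension is therefore $N^{2/5}$ up to logarithms. The step size of the two-task example is then $N^{-1/5}$ up to logarithms. For $D=2$ and $2\le K\le N$, the worst-case dimension is $(N/K)^{2/5}$ up to logarithms. In particular, polylogarithmic dimension can force the smoothness constant up by a factor $N^{1-o(1)}$.

The example separates three demands on an autoencoder, for fixed $K,D\ge2$.

| What is preserved | Latent dimension |
|---|---|
| Distances | at most $4$ |
| Distances and steps, by Lipschitz vector fields | $O(\log N)$ |
| Distances and steps, by Lipschitz gradient fields | $N^{2/5}$, up to logarithms |

### 3.2 Inexact matching

Let $h=(E(x)-E(x^+))/\eta$ be the regression target of a step. An encoder has *tolerance* $\alpha$ if condition 2 is relaxed to $\|\nabla V_a(E(x))-h\|\le\alpha\|h\|$.

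> **Proposition 2.** (a) For $0<\alpha<1$, every record has a linear $(10,2)$-encoder with tolerance $\alpha$ and dimension at most $C\alpha^{-2}\log N$.
>
> (b) There is an absolute constant $C_0$ such that the two-task bound of Theorem 2 also holds for encoders with tolerance $N^{-C_0}$.

## 4 Methods

We outline the two constructions here.

**Circulation.** A linear map changes inner products slightly, so the encoded gradients acquire a small circulation around closed loops. Consider a loop of $n$ unit edges. A potential with bounded smoothness tolerates circulation of order $n$, while an inner-product error $\varepsilon$ can create circulation of order $\varepsilon n^2$. Only loops with more than $1/\varepsilon$ checkpoints are dangerous.

**The encoder.** We choose about $\varepsilon N$ landmarks, join them by a sparse graph, and require the encoder to introduce no circulation on this graph. This controls all long loops. Meeting $\varepsilon N$ linear equations on $A^\top A$ costs about $\sqrt{\varepsilon N}$ dimensions, and accuracy $\varepsilon$ costs about $\varepsilon^{-2}$. The two costs balance at $\varepsilon=N^{-1/5}$.

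**The hard example.** For each pair among $d$ directions, we record the gradients of a squared hinge loss around a square with about $\sqrt d$ points. These $d^{5/2}$ steps force a linear encoder to keep the directions nearly orthogonal. The second task then forces an arbitrary encoder to be nearly linear on the squares. By switching between the tasks, we carry each edge and a reference copy of it to the same place in $O(\log N)$ steps. Smooth latent dynamics barely change an encoded edge along the way.

## 5 Conclusion

The autoencoder proposed by Saragih et al. (2025) exists for any finite record on smooth losses, and it can be linear with $O(N^{2/5}\log N)$ coordinates. Once two tasks share it, neither nonlinearity, convexity nor low intrinsic dimension of the checkpoints improves the worst-case exponent. We have not determined the logarithmic factor, the dimension needed by nonlinear encoders at step sizes of order $1/\beta$, or the sharp dependence on the tolerance.

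# Supplementary Materials

## A Further Theory

### A.1 Proof of Theorem 1

**Remark.** We first show that exact linear constraints can be added to the Johnson–Lindenstrauss lemma at square-root cost. We then reduce the theorem to a bound on cycles and choose constraints that enforce this bound.

> **Lemma 1.** Let $C_1,\dots,C_r$ be $p\times p$ matrices, let $w_1,\dots,w_J\in\mathbb R^p$ be nonzero, and let $0<\varepsilon\le1$. For every integer $m\ge\max\{4\sqrt r,\ 10^4\varepsilon^{-2}\log(2J)\}$, there is a matrix $A$ with at most $m$ rows such that
> $$\langle C_l,A^\top A-I\rangle=0\ \text{ for all } l,\qquad \big|\|Aw_j\|^2-\|w_j\|^2\big|\le\varepsilon\|w_j\|^2\ \text{ for all } j.$$

*Proof.* Start from $A=I$. Suppose the current matrix has $k>m$ rows, satisfies the equations, and annihilates no $w_j$. Put $v_j=Aw_j/\|Aw_j\|$, $b=\log(2J)$ and $\mu=\sqrt{kb/8}$. Let $\mathcal W$ be the space of symmetric $k\times k$ matrices $B$ with $\langle C_l,A^\top BA\rangle=0$ for all $l$. Define
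$$\Phi(B)=\log\sum_j2\cosh(\mu\, v_j^\top Bv_j).$$
Let $B$ maximize $\|B\|_F^2-(k/b)\Phi(B)$ over $\{B\in\mathcal W:\|B\|_{\rm op}\le1\}$. Since $\|B\|_F^2\le k$, comparison with $0$ gives $\Phi(B)\le2b$. Hence
$$|v_j^\top Bv_j|\le 2b/\mu=\sqrt{32b/k}\quad\text{for all }j.\tag{3}$$

**Claim:** At least $k/2$ eigenvalues of $B$ equal $\pm1$.

Let the eigenvectors with eigenvalues in $(-1,1)$ span a space of dimension $f$. Let $\mathcal W'\subset\mathcal W$ consist of the matrices supported on this space, so that $\dim\mathcal W'\ge f^2/2-r$. Small perturbations of $B$ in $\mathcal W'$ are feasible. The Laplacian of the objective along $\mathcal W'$ is therefore nonpositive at $B$.

The Laplacian of $\|\cdot\|_F^2$ is $2\dim\mathcal W'$. The second derivative of $\Phi$ in a direction $B'$ is a variance. It is at most $\mu^2\sum_j\pi_j\langle B',v_jv_j^\top\rangle^2$, where the probabilities $\pi_j$ are proportional to $\cosh(\mu v_j^\top Bv_j)$. By Bessel's inequality, the Laplacian of $\Phi$ is at most $\mu^2$. Thus $2\dim\mathcal W'\le(k/b)\mu^2=k^2/8$. As $r\le k^2/16$, we obtain $f\le k/2$, proving the claim.

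After replacing $B$ by $-B$ if necessary, $I+B$ is positive semidefinite of rank at most $3k/4$. Write $I+B=Q^\top Q$, where $Q$ has at most $3k/4$ rows, and replace $A$ by $QA$. The equations still hold, and $\|Aw_j\|^2$ is multiplied by $1+v_j^\top Bv_j>0$.

Repeat until at most $m$ rows remain. The errors (3) sum to at most
$$\frac{\sqrt{32b/m}}{1-\sqrt{3/4}}\le0.43\,\varepsilon.$$
The product of the factors therefore lies in $[1-0.43\varepsilon,\,e^{0.43\varepsilon}]\subset[1-\varepsilon,1+\varepsilon]$. ∎

**Setup.** Dividing the losses by $\beta$ and multiplying the step sizes by $\beta$, we may assume $\beta=1$. Let $U$ consist of the nonzero vectors among the differences of checkpoints, the recorded gradients, and the differences of recorded gradients. Then $|U|\le6N^2$. Call $A$ *$\varepsilon$-accurate* if
$$|\langle u,(A^\top A-I)v\rangle|\le\varepsilon\|u\|\|v\|\qquad(u,v\in U).$$
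Apply Lemma 1 to the nonzero vectors $u/\|u\|\pm v/\|v\|$ and polarize. It follows that any $r$ homogeneous linear equations on $A^\top A-I$ can be met by an $\varepsilon$-accurate $A$ with
$$m\le C(\sqrt r+\varepsilon^{-2}\log N).\tag{4}$$

Fix a task with loss $\mathcal L$. Let $P$ be the set of starting points of its steps, and write $g_x=\nabla\mathcal L(x)$. For $x,y\in P$, put
$$\omega(x,y)=\tfrac12\langle g_x+g_y,(A^\top A-I)(y-x)\rangle=-\omega(y,x).$$
For a walk $W$ in $P$, let $\omega(W)$ be the sum of $\omega$ over its edges, and let $\mathcal E(W)$ be the sum of their squared lengths.

> **Lemma 2.** Let $A$ be $\varepsilon$-accurate with $\varepsilon<1$, let $P'\subset P$, and let $\gamma\ge0$. Suppose $|\omega(W)|\le\gamma\,\mathcal E(W)$ for every simple cycle $W$ in $P'$. Then there is a $\frac{1+4\gamma}{1-\varepsilon}$-smooth $V$ with $\nabla V(Ax)=Ag_x$ for all $x\in P'$.

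*Proof.* The weights $\omega(x,y)+\gamma\|x-y\|^2$ have no negative cycle. The shortest-path distances $\varphi$ from a fixed vertex are therefore finite and satisfy
$$\varphi(y)-\varphi(x)\le\omega(x,y)+\gamma\|x-y\|^2.$$
Set $f=\mathcal L+\varphi$ and $M=(1+4\gamma)/(1-\varepsilon)$. Adding (1) for $\mathcal L$ gives
$$\begin{aligned}f(y)-f(x)-\tfrac12\langle Ag_x+Ag_y,A(y-x)\rangle&\le\tfrac{1+4\gamma}4\|y-x\|^2-\tfrac14\|g_y-g_x\|^2\\&\le\tfrac M4\|A(y-x)\|^2-\tfrac1{4M}\|A(g_y-g_x)\|^2.\end{aligned}$$
The last step uses accuracy and $M\ge1+\varepsilon$. Now apply Proposition 1. ∎

*Proof of Theorem 1.* Let $R\ge1$ be an integer and let $A$ be $\varepsilon$-accurate. We choose $R$ and $\varepsilon$ at the end.

**Claim:** Every closed walk $W$ in $P$ of length $\Lambda$ satisfies
$$|\omega(W)|\le\varepsilon\Lambda^2/2.\tag{5}$$

Let $x_0$ be a vertex of $W$. The edge vectors sum to zero, so we may replace each $g_x$ by $g_x-g_{x_0}$ without changing $\omega(W)$. These differences have norm at most $\|x-x_0\|\le\Lambda/2$, and accuracy gives (5).

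**Landmarks.** If $|P|<R$, impose no equations for this task. Otherwise, let $\rho(x)$ be the least radius for which the closed ball about $x\in P$ contains at least $R$ points of $P$. Scan $P$ in order of increasing $\rho$. Select a point as a landmark if its ball is disjoint from those of the earlier landmarks. There are at most $|P|/R$ landmarks, and every $x$ has a landmark $\bar x$ with $\|x-\bar x\|\le2\rho(x)$.

Put $\xi=2\lceil\log_2N\rceil+1$. Scan the pairs of landmarks in order of increasing distance. Add an edge whenever their current graph distance exceeds $\xi$ times their Euclidean distance. In the resulting graph, any two landmarks are joined by a path at most $\xi$ times as long as their distance.

This graph has no cycle with at most $\xi+1$ edges, since the last edge of such a cycle would not have been added. A subgraph of minimum degree at least 3 would then have more than $2^{\lceil\log_2N\rceil}\ge N$ vertices, which is impossible. Deleting vertices of degree at most 2 one at a time shows that there are at most $2|P|/R$ edges.

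We impose $\omega=0$ on every edge of this graph. Over all tasks, these are $r\le2N/R$ homogeneous linear equations on $A^\top A-I$.

**Claim:** Every simple cycle $W$ in $P$ satisfies $|\omega(W)|\le100\,\varepsilon\xi^2R\,\mathcal E(W)$.

If $W$ has fewer than $2R$ edges, this follows from (5) and Cauchy–Schwarz. Otherwise, cut $W$ into consecutive arcs, each with at least $R$ and fewer than $2R$ edges.

Consider an arc $W'$ from $x$ to $y$ of length $\Lambda$. It contains at least $R$ distinct points, so $\rho(x),\rho(y)\le\Lambda$ and $\|\bar x-\bar y\|\le5\Lambda$. Close the arc by going from $y$ to $\bar y$, along the landmark graph to $\bar x$, and then to $x$. The closed walk has length at most $5\Lambda+5\xi\Lambda\le10\xi\Lambda$. Since $\omega$ vanishes on the landmark graph, (5) and Cauchy–Schwarz give
$$|\omega(W')+\omega(y,\bar y)-\omega(x,\bar x)|\le50\,\varepsilon\xi^2\Lambda^2\le100\,\varepsilon\xi^2R\,\mathcal E(W').$$
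When we sum over the arcs, the landmark terms cancel. This proves the claim.

**Parameters.** Let $Z=\kappa^{4/5}N^{1/5}$. Then $Z\ge N^{1/25}$, so $\xi^2\le CZ$. Choose
$$R=\lceil Z/\xi^2\rceil,\qquad\varepsilon=c\,\kappa/Z=c\,(\kappa/N)^{1/5}.$$
Since $\xi^2R\le CZ$, a small enough $c$ gives $\gamma:=100\varepsilon\xi^2R\le\kappa/8$ and $\varepsilon\le\min(1,\kappa)/4$. These imply $(1+4\gamma)/(1-\varepsilon)\le1+\kappa$, so Lemma 2 supplies the potentials.

After rescaling $A$, its distortion is at most $1+2\varepsilon\le1+(\kappa/N)^{1/5}$. Finally, $\sqrt r\le\sqrt2\,\xi\,(N/\kappa)^{2/5}$, so (4) gives the stated dimension.

**Convexity.** Return to general $\beta$. The functions $\mathcal L_a-\frac{\beta+\lambda}4\|x\|^2$ are $\frac{\beta-\lambda}2$-smooth. Apply the argument above to them, with the same checkpoints and starting points. This is legitimate because the construction of $A$ and $V_a$ never used the relation between $x$ and $x^+$. Adding $\frac{\beta+\lambda}4\|z\|^2$ to the resulting potentials restores the gradients $A\nabla\mathcal L_a(x)$. Their curvature then lies between $\lambda-\kappa\frac{\beta-\lambda}2$ and $\beta+\kappa\frac{\beta-\lambda}2$. ∎

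### A.2 Proof of Theorem 2

**Remark.** Weight space has coordinates $(y,s,t)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R$. The squares lie in the $y$-space. The coordinate $s$ holds an address, and $t$ selects what a step of task 1 does.

**Parameters.** Let $\Gamma=KD^2$ and $q=\lceil\log_2N\rceil$. For a small absolute constant $c_1$, put
$$d=\Big\lfloor c_1\Big(\frac N{\Gamma q}\Big)^{2/5}\Big\rfloor,\qquad n=\lceil4\Gamma\sqrt d\rceil,\qquad n'=240q,\qquad\eta=\frac1{nn'}.$$
If $d<2$, the claimed bound is below 1 for small $c$, and one nonzero step suffices. We assume $d\ge2$ and prove that $m\ge d/2$.

**Squares and segments.** Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and let
$$\ell(y)=\tfrac12\sum_{i=1}^d\max(y_i,0)^2.$$
This function is convex and 1-smooth. Give each index $1\le i\le d$ and each pair $i<j$ its own center, $o_i$ or $o_{ij}$, from the set $\{100nk\,e_0:1\le k\le d^2\}$.

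The *square* $ij$ consists of the $4n$ points
$$y(k,l)=o_{ij}+ke_i-le_j,$$
where $(k,l)$ is an integer point on the boundary of $[0,n]^2$. On it, $\nabla\ell(y(k,l))=ke_i$.

A *segment* is a pair $(y,y+\nu e_i)$ with $\nu>0$ from the following list. We call $\nu e_i$ its *vector*.

1. The $n$ consecutive pieces of length $\eta$ of $[o_i,\,o_i+e_i/n']$.
2. The $n'$ consecutive pieces of length $1/n'$ of $[o_i,\,o_i+e_i]$.
3. The pairs $(o_i,o_i+\nu e_i)$ with $\nu\in\{\eta,2\eta,\dots,n\eta,1\}$.
4. The unit edges of the squares.
5. The pairs $(y(k,l)-\eta ke_i,\ y(k,l))$ with $k\ge1$, for each square $ij$.

The number of segments is $J\le C(nd^2+qd)$. Hence, for $c_1$ small enough,
$$20qJ+2nd^2\le C(q\Gamma d^{5/2}+q^2d)\le N,\tag{6}$$
where we used $q^2N^{2/5}\le CN$.

Number the segments by $\sigma=0,\dots,J-1$, and note that $J\le2^q$. If segment $\sigma$ is $(y_\sigma,y_\sigma+\nu e_i)$, put $v_\sigma=y_\sigma-o_i$. All endpoints have norm at most $Y=102nd^2$. Define the integers
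$$G=2Y/\eta,\qquad S=10G^2,\qquad H=2^qS/\eta,\qquad T=24H^2.$$

**The losses.** Let $\mathcal L_2(y,s,t)=-Tt/\eta$. A step of task 2 adds $T$ to $t$.

For $0\le b\le q+2$, *row $b$* is the set where $\|y\|\le Y$, $0\le s\le2^qS$ and $|t-bT|\le T/4$. In the last two rows, we use only the *sites* $s=\sigma S$ with $0\le\sigma<J$. On row $b$, we prescribe the value and gradient of $\mathcal L_1$ to be those of
$$f=\psi(y,s)+bt-Tb^2/2,$$
where $\psi$ is given below and $\sigma$ is held fixed when differentiating.

| Location | $\psi(y,s)$ | Displacement under task 1 |
|---|---|---|
| Row $0$ | $\ell(y)$ | $(-\eta\nabla\ell(y),\,0,\,0)$ |
| Row $b$, $1\le b\le q$ | $-2^{b-1}Ss/\eta$ | $(0,\,2^{b-1}S,\,-\eta b)$ |
| Row $q+1$, site $\sigma$ | $\langle v_\sigma,y\rangle/\eta+\sigma s-S\sigma^2/2$ | $(-v_\sigma,\,-\eta\sigma,\,-\eta(q+1))$ |
| Row $q+2$, site $\sigma$ | $\sigma s-S\sigma^2/2$ | $(0,\,-\eta\sigma,\,-\eta(q+2))$ |

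**Claim:** At any finite set of these locations, the prescribed data come from a convex 1-smooth function.

We check (2) for $z_i=(y,s,t)$ and $z_j=(y',s',t')$.

- If both points use the same formula, (2) holds because that formula is convex and 1-smooth.
- Suppose they lie at sites $\sigma\ne\sigma'$ of one row. The left side of (2) is at least $S(\sigma-\sigma')^2/2-2GY$, and the right side is at most $2G^2+(\sigma-\sigma')^2/2$. Since $Y\le G$ and $S=10G^2$, the inequality holds.
- Suppose they lie in rows $b\ne b'$. The terms $bt-Tb^2/2$ contribute $(b'-b)\big(t'-T(b+b')/2\big)\ge T/4$ to the left side. At all prescribed locations, $\|(y,s)\|\le H$, $\|\nabla f\|\le H$ and $|\psi|\le H^2$. So the remaining terms contribute at least $-4H^2$, and the right side is at most $2H^2$. Since $T/4=6H^2$, the inequality holds.

This proves the claim.

**The record.** First, record one step of task 1 from $(y,0,0)$ for every point $y$ of every square.

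Next, write $\sigma=\sum_{b=1}^q\sigma_b2^{b-1}$ in binary and define a schedule $\Pi_\sigma$. For $b=1,\dots,q$, take a step of task 2, followed by a step of task 1 if $\sigma_b=1$. Then take one more step of task 2. For $t_0\in\{0,\eta\}$ and $\|y\|\le Y$, this schedule maps
$$(y,0,t_0)\longmapsto\big(y,\ \sigma S,\ t_0+(q+1)T-\tau_\sigma\big),\qquad\tau_\sigma=\eta\sum_bb\,\sigma_b.$$
Each step of task 1 starts in the intended row, because $\eta(q^2+1)\le T/4$.

For segment $\sigma$, with vector $w=\nu e_i$, record two pairs of runs.

- From $(y_\sigma,0,0)$ and $(y_\sigma+w,0,0)$, follow $\Pi_\sigma$, then task 1, then task 2.
- From the *reference pair* $(o_i,0,\eta)$ and $(o_i+w,0,\eta)$, follow $\Pi_\sigma$, then task 2, then task 1.

By the table, both pairs end at the same two points. Their $y$-coordinates are $o_i$ and $o_i+w$, and their other coordinates are
$$s=\sigma S-\eta\sigma,\qquad t=(q+2)T-\tau_\sigma-\eta(q+1).$$

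Each run has at most $2q+3\le5q$ steps, so (6) bounds the size of the record by $N$. Applying the claim to the starting points of the task 1 steps gives $\mathcal L_1$.

**Every encoder is nearly linear on the segments.** Let $E$ be a $(K,D)$-encoder, and abbreviate $E(y,0,0)$ to $E(y)$. The *increment* of a pair $(x,x')$ is $E(x')-E(x)$. Put
$$u_i=\frac{E(o_i+\eta e_i)-E(o_i)}\eta,\qquad\zeta=20q\eta KD.$$
Then $1\le\|u_i\|\le D$.

**Claim:** The increment of any segment with vector $\nu e_i$ is within $3\zeta\nu$ of $\nu u_i$.

In a pair of runs, the two points $x,x'$ move by the same displacement at every step, so their distance stays equal to $\nu$. One step changes their increment by a vector of norm
$$\eta\|\nabla V_a(E(x'))-\nabla V_a(E(x))\|\le\eta KD\nu.$$
The two pairs end at the same points. The increment of the segment is therefore within $10q\eta KD\nu=\zeta\nu/2$ of that of its reference pair. The reference pair depends only on the vector, so segments with the same vector have increments within $\zeta\nu$ of each other.

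Summing segments of type 1 shows that the increment of $(o_i,o_i+k\eta e_i)$ is within $\zeta k\eta$ of $k\eta u_i$, for $1\le k\le n$. Every segment with vector $k\eta e_i$ thus has error at most $2\zeta k\eta$. This includes type 2, because $n\eta=1/n'$. Summing segments of type 2 shows that $(o_i,o_i+e_i)$ has error at most $2\zeta$. Every segment with vector $e_i$ then has error at most $3\zeta$, proving the claim.

**Near orthogonality.** Fix a square $ij$. The recorded step from $y(k,l)$, together with the claim for type 5, gives
$$\|\nabla V_1(E(y(k,l)))-ku_i\|\le3\zeta n.$$
For $k=0$ this holds because the step does not move.

Traverse an edge from $y=y(k,l)$ to $y'$ in direction $e_i$ or $-e_j$, and let $u=u_i$ or $u=-u_j$ accordingly. The increment is within $3\zeta$ of $u$ and has norm at most $D$. Since $V_1$ is $K$-smooth,
$$\big|V_1(E(y'))-V_1(E(y))-k\langle u_i,u\rangle\big|\le6\zeta nD+\Gamma/2.$$

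Sum this along each of the two boundary paths from $y(0,0)$ to $y(n,n)$. The total change in $V_1$ is the same on both, and so are the main terms from edges in direction $e_i$. The remaining main terms sum to $0$ on one path and to $-n^2\langle u_i,u_j\rangle$ on the other. There are $4n$ edges in all, so
$$|\langle u_i,u_j\rangle|\le24\zeta D+\frac{2\Gamma}n=\frac{4\Gamma}n\le\frac1{\sqrt d}.\tag{7}$$

The Gram matrix $\Sigma$ of the unit vectors $u_i/\|u_i\|$ thus has trace $d$ and $\|\Sigma\|_F^2\le2d$. Cauchy–Schwarz on its eigenvalues gives
$$m\ge\operatorname{rank}\Sigma\ge\frac{(\operatorname{tr}\Sigma)^2}{\|\Sigma\|_F^2}\ge\frac d2.$$

**Four dimensions preserve distances.** The $y$-coordinate of each checkpoint has the form $100nk\,e_0+v$. Here $\|v\|\le2n$, and $v$ lies in a subspace of dimension at most 2 determined by $k$. Choose a linear isometry $\iota_k$ of this subspace into $\mathbb R^2$, and send $y$ to $(100nk,0)+\iota_kv$.

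Distances within one cluster are unchanged. Between clusters $k\ne k'$, both the old and the new distance are within $4n$ of $100n|k-k'|$. Keeping $(s,t)$ gives an embedding in $\mathbb R^4$ with distortion at most $(104/96)^2<2$.

**Linear encoders.** Take $d=\lfloor c_1(N/\Gamma)^{2/5}\rfloor$, again assuming $d\ge2$, and $n=\lceil4\Gamma\sqrt d\rceil$. Record only the steps of $\ell$ from the squares, with any step size. There are at most $2nd^2\le N$ of them. For a linear encoder $A$, put $u_i=Ae_i$. The estimates leading to (7) hold with $\zeta=0$, so $|\langle u_i,u_j\rangle|\le2\Gamma/n$ and again $m\ge d/2$. ∎

**Remark.** Saragih et al. (2025) let the potential depend on time. Theorem 2 still holds if $V_a$ may depend on the position of a step within its run, provided it is $K$-smooth at each position. Indeed, the proof compares only simultaneous steps of paired runs, and the steps from the squares are all first steps.

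### A.3 Proof of Proposition 2

*Proof of (a).* Assume $\beta=1$ and let $\varepsilon=\alpha/13$. Take an $\varepsilon$-accurate $A$ from (4) with $r=0$. For each task, choose a maximal $P'\subset P$ whose distinct points satisfy
$$\|x-y\|\ge\varepsilon\min(\|g_x\|,\|g_y\|).$$
For $x,y\in P'$, accuracy and $\|g_x-g_y\|\le\|x-y\|$ give
$$|\omega(x,y)|\le\tfrac\varepsilon2(\|g_x\|+\|g_y\|)\|x-y\|\le2\|x-y\|^2.$$
Lemma 2 with $\gamma=2$ yields a 10-smooth $V$ with the required gradients on $P'$. By maximality, every other $x\in P$ is within $\varepsilon\|g_x\|$ of some $y\in P'$. Hence
$$\|\nabla V(Ax)-Ag_x\|\le10\|A(x-y)\|+\|A(g_y-g_x)\|\le11\varepsilon\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}}\,\|Ag_x\|\le\alpha\|Ag_x\|.$$
Rescaling $A$ completes the proof. ∎

*Proof of (b).* Use the record of App. A.2 with $6K$ in place of $K$. We may assume $d\ge2$, so $\Gamma\le N$ and all parameters of the construction, including $1/\eta$, are at most $N^C$.

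Every coordinate of every checkpoint is an integer multiple of $\eta$. Distinct encoded checkpoints are therefore at least $\eta$ apart. Every regression target has norm at most $DT/\eta$. For $C_0$ large enough, tolerance $N^{-C_0}$ makes each residual $h-\nabla V_a(E(x))$ at most $\eta$ in norm.

At the encoded starting points of task $a$, prescribe value zero and gradient equal to the residual. For two such points at distance $\delta\ge\eta$, the left side of (1) is at most $\delta^2$. With $M=5$, the right side is at least $(\frac54-\frac15)\delta^2$. So there is a 5-smooth interpolant, and adding it to $V_a$ removes the residuals. Thus $E$ is an exact $(6K,D)$-encoder, and Theorem 2 applies. ∎

## B Related works

**Structure-preserving reduction.** Autoencoders have been combined with Hamiltonian structure (Buchfink et al., 2021) and with conservation or dissipation laws (Chung et al., 2026). Li et al. (2022) use Nash's embedding theorem to realize mirror flows as Euclidean gradient flows. That construction starts from a Riemannian manifold carrying the dynamics and may increase the dimension. Our problem starts from finitely many steps and asks for compression with a controlled smoothness constant.

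**Rank reduction.** The square-root cost of exact constraints is due to Barvinok (1995) and Pataki (1998). So et al. (2008) treat the Johnson–Lindenstrauss lemma as approximate rank reduction. Jain (2026) obtains its sharp dimension bound by a discrepancy walk on symmetric matrices, which is the closest method we know to Lemma 1. Our proof of that lemma borrows the ideas of partial coloring (Lovett and Meka, 2015) and of a regularized maximum (Pesenti and Vladu, 2023). Applying the Barvinok–Pataki bound directly to the order $N^2$ pairwise conditions (1) gives only dimension $O(N)$. The improvement comes from the cycle estimate in App. A.1.

**Other ingredients.** Building a potential from a condition on cycles follows Rockafellar (1966). The landmarks are the density nets of Chan et al. (2006), who also place a spanner on them. The greedy spanner is that of Althöfer et al. (1993). The rank bound for nearly orthogonal vectors is standard (see Alon, 2003).
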